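# The Memory Cost of Repeated Routes: Nearly Tight Bounds for the (k, m)-Segment Mean

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $(k,m)$-segment mean of Feldman, Sung and Rus describes a signal of $n$ points in $\mathbb{R}^d$ by $k$ trips, each traversing one of $m$ straight patterns. We determine, up to logarithmic factors, the memory needed to compute a $(1+\varepsilon)$-approximation in one pass. For $d\ge2$, $m\ge4$, $k\ge2m$ and small $\varepsilon$, it is $\tilde\Theta(k/\varepsilon^2+md/\varepsilon)$ bits with randomization and $\tilde\Theta((k+md)/\varepsilon^2)$ bits without it. The second bound is also the optimal size of a coreset that preserves the cost of every $(k,m)$-segment, so that size cannot depend on $m$ alone. The best previous upper bound was $\tilde O(kd/\varepsilon^2)$. Our algorithms use exhaustive search and optimize memory only.

We also determine the limit of the original coreset format, which has $O(k)$ segments and a set of points with signed weights. For $k\ge3$, small $\varepsilon$ and $n\ge k/\varepsilon^2$, it needs $\Theta(\sqrt{kn}/\varepsilon)$ points in the worst case. The size guarantee originally claimed for it therefore does not hold.

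**Keywords:** Trajectory Clustering, Streaming, Coresets, Lower Bounds

## 1. INTRODUCTION

A long GPS trace tends to follow the same few roads many times. Feldman, Sung and Rus [4] proposed to store such a trace as two tables. The *trajectory table* has $k$ rows, each giving a time interval and a pattern ID. The *pattern table* has $m$ rows, each giving the begin point and end point of a road. They approached the problem through a coreset for arbitrary $k$-piecewise linear functions, and left open the design of a coreset whose size depends only on $m$.

We consider two questions. (1) How much memory does the repetition of roads save? (2) How small can a coreset be if, as in [4], it corrects a rough fit by points of positive and negative weight?

For the first question, repetition replaces the product $kd$ by the sum $k+md$, but it does not reduce the term $k/\varepsilon^2$. This holds even for four patterns in the plane, and even if only one good solution is wanted.

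The reason is that a shared pattern table lets the end of a signal change how its beginning must be fitted. A few slow trips at the end can force a map in which an old road has a small gap. Every earlier drive must then leave the road at the gap, and the best detour depends on the noise recorded at that spot. An algorithm that does not know where the gap will be has to remember the noise everywhere.

## 2. THE OPTIMIZATION PROBLEMS

### 2.1 Complete Trips

In the two tables of [4, Section 2.3], a row of the trajectory table is a traversal of an entire pattern. This is our main model. The goal is to output both tables, with a sum of squared errors within a factor $1+\varepsilon$ of the minimum.

### 2.2 Partial Trips

Definition 6.4 of [4] can also be read as requiring only that the image of the fitted function be a union of $m$ segments. A trip may then use part of a pattern. We treat this reading separately in Section 7.4.

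## 3. RELATED WORK

### 3.1 Segmentation

Rosman et al. [13] gave a coreset of $\tilde O(k/\varepsilon^2)$ vectors in $\mathbb{R}^d$ for all $k$-piecewise linear functions, with a streaming construction. To our knowledge, the resulting $\tilde O(kd/\varepsilon^2)$ is the best known memory bound for the $(k,m)$-segment mean. Their construction differs from that of [4] and is not affected by our counterexample. Later work cites both papers for the size $O(k/\varepsilon^2)$ [9].

Without shared patterns, the streaming dynamic program of Guha, Koudas and Shim [8] uses memory nearly linear in $1/\varepsilon$ for fixed $k$. Our bound shows that this is impossible already for $k=8$ and $m=4$. Guha [7] proved streaming lower bounds for histograms and $k$-center clustering.

### 3.2 Clustering and Sketching

Zhu et al. [15] use packing arguments to bound the number of bits in a $k$-means coreset. The closest lower bound to ours is that of Dexter et al. [3]. They show that outputting a near-optimal clustering of $n$ streamed points needs $\Omega(n/\varepsilon)$ bits when the dimension and the number of centers are $\Theta(1/\varepsilon)$. They plant centers by inserting many points. Section 6 adapts that idea to moving patterns, which can leave a gap anywhere along a road.

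For rank-$m$ approximation of a stream of rows, $\tilde\Theta(md/\varepsilon)$ is optimal with or without randomization [6]. In our problem the two cases differ.

Our upper bounds combine known tools: sketched regression [2, 14], matching pursuit [12] with the energy argument of [5], and merge-and-reduce [1].

## 4. OUR RESULTS

The input has $n$ points with integer coordinates in $[-\Delta,\Delta]$, and $n$ is known in advance. The notation $\tilde O$ hides powers of $\Lambda=\log(2nd\Delta/\varepsilon)$. For $d\ge2$, $m\ge4$, $k\ge2m$ and $\varepsilon\le10^{-4}$, we prove the following bounds, in bits, for complete trips.

| Task | Lower bound | Upper bound |
|---|---|---|
| One pass, randomized | $\Omega(k/\varepsilon^2+md/\varepsilon)$ | $\tilde O(k/\varepsilon^2+md/\varepsilon)$ |
| One pass, deterministic | $\Omega((k+md)/\varepsilon^2)$ | $\tilde O((k+md)/\varepsilon^2)$ |
| Coreset for all $(k,m)$-segments | $\Omega((k+md)/\varepsilon^2)$ | $\tilde O((k+md)/\varepsilon^2)$ |

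The hard signals have $n$ and $\Delta$ polynomial in $kd/\varepsilon$.

**Partial trips.** The one-pass bound $\Omega(k/\varepsilon^2)$ also holds for partial trips in the plane, provided that $m\ge2\log_2(1/\varepsilon)$ and $k\ge2m+\varepsilon^{-2}$. For constant $d$ it matches [13] up to logarithmic factors.

**Signed points.** For $k\ge3$, $\varepsilon\le1/32$ and $n\ge k/\varepsilon^2$, a coreset with at most $ck/\varepsilon^2$ weighted segments needs $\Omega(\sqrt{kn}/\varepsilon)$ weighted points in the worst case. Here $c>0$ is an absolute constant. Conversely, $k$ segments and $O(\sqrt{kn}/\varepsilon)$ points always suffice.

## 5. PROBLEM STATEMENT

We view a signal $P=(p_1,\dots,p_n)$, and any function on $[n]=\{1,\dots,n\}$, as a vector in $\mathbb{R}^{nd}$. A *$k$-segment* is a function $f$ that is affine on each of at most $k$ intervals partitioning $[n]$. It need not be continuous. Its cost is $\mathrm{cost}(P,f)=\|P-f\|^2$.

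DEFINITION 5.1 ($(k,m)$-SEGMENT). *A* pattern *is a pair $(a,b)$ of points in $\mathbb{R}^d$. It is a* stop *if $a=b$. The* trip *along $(a,b)$ during $\{s+1,\dots,s+L\}$ leaves $a$ at time $s+\frac12$ and reaches $b$ at time $s+L+\frac12$:*
$$f(s+i)=a+\frac{i-1/2}{L}(b-a).$$
*For $m\le k\le n$, a* $(k,m)$-segment *is a concatenation of at most $k$ trips, along at most $m$ patterns, that covers $[n]$. The minimum cost of a $(k,m)$-segment is* OPT.

A *schedule* $\sigma$ is a choice of time intervals and pattern IDs. There are at most $(nm)^k$ schedules. The functions with schedule $\sigma$ form a linear space $V_\sigma$ of dimension at most $2md$.

DEFINITION 5.2 (ONE-PASS APPROXIMATION). *A* one-pass $(1+\varepsilon)$-approximation *reads $p_1,\dots,p_n$ in order and then outputs the two tables of a $(k,m)$-segment of cost at most $(1+\varepsilon)\mathrm{OPT}$. If randomized, it must succeed on every signal with probability at least $2/3$.*

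DEFINITION 5.3 (CORESET). *A* $(k,m,\varepsilon)$-coreset *is a summary of $P$ from which $\mathrm{cost}(P,f)$ can be estimated within a factor $1\pm\varepsilon$ for every $(k,m)$-segment $f$.*

We use two standard facts. The first is the usual bound for the Index problem [11].

LEMMA 5.4. *Let $X$ be uniform in $\{\pm1\}^N$. Suppose that every bit of $X$ can be guessed from a memory state and from random coins independent of $X$. If the average error probability over the bits is at most $2/5$, then the state has $\Omega(N)$ bits.*

PROOF. Let $e_j$ be the error probability for bit $j$, and let $h_2$ be the binary entropy. By Fano's inequality and concavity, the entropy of $X$ given the state and the coins is at most $\sum_jh_2(e_j)\le Nh_2(2/5)$. So the state has at least $(1-h_2(2/5))N$ bits. □

LEMMA 5.5. *There are at least $e^{N/8}$ vectors in $\{\pm1\}^N$ that pairwise differ in at least $N/4$ coordinates.*

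PROOF. Choose them greedily. By Hoeffding's inequality, each choice excludes at most an $e^{-N/8}$ fraction of the cube. □

## 6. FORCING THE MAP

Consider a prefix of $n_0$ samples and a list of *prescribed* patterns whose segments are at pairwise distance at least $1$. Append one trip of duration $T$ along each prescribed pattern. For a tolerance $\eta$, we say that a pattern *belongs to* a prescribed pattern if both of its endpoints are within $\eta$ of the prescribed segment. If $\eta\le1/4$, no pattern belongs to two of them.

LEMMA 6.1. *Let $R\ge1$ bound the lengths of the prescribed segments, and let $\eta\le1/4$. For some $T$ that depends only on $k,n_0,R,1/\eta$, and is polynomial in them, every $(k,m)$-segment $f$ of cost at most $R^2$ satisfies the following for each prescribed $(a,b)$.*

*(i) Some pattern of $f$ belongs to $(a,b)$.*

*(ii) If only one pattern $(a',b')$ does, then $\|a'-a\|\le\eta$ and $\|b'-b\|\le\eta$.*

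PROOF. Let $U$ be the least integer greater than $\max\{n_0,(14R/\eta)^2\}$, and let $T=\lceil2kRU/\eta\rceil$. Let $J$ be the time interval of the appended trip along $(a,b)$. On $J$ the signal equals an affine function $\ell$ of speed at most $R/T$. Call a trip of $f$ *long* if its overlap $O$ with $J$ has at least $U$ samples. A long trip exists because $T\ge kU$.

Fix a long trip, and let $e$ be its affine function minus $\ell$. If $e$ has mean $\bar e$ on $O$ and slope $e'$, then
$$|O|\,\|\bar e\|^2+\frac{|O|(|O|^2-1)}{12}\|e'\|^2\le R^2 .$$
Hence $\|\bar e\|\le R|O|^{-1/2}$ and $\|e'\|\le4R|O|^{-3/2}$. For every real $t$ within distance $|O|$ of $O$, we get
$$\|e(t)\|\le 7R/\sqrt{|O|}. \tag{1}$$
This is at most $\eta/2$. If $t$ is within distance $U$ of $O$, then $\ell(t)$ is within $RU/T\le\eta/2$ of the segment $ab$. So at these times the trip is within $\eta$ of $ab$.

The trip cannot extend $U$ samples beyond an end of $J$. Since $U>n_0$, those samples would lie on another prescribed segment, and together they would cost at least $U/4>R^2$. Its departure and arrival times are therefore within $U$ of $O$, and its pattern belongs to $(a,b)$. This proves (i).

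In case (ii), all long trips use $(a',b')$. The first of them departs within time $kU$ of the moment at which $\ell$ equals $a$. Thus $\|a'-a\|\le\eta/2+kUR/T\le\eta$. The last long trip gives the same bound for $b'$. □

**Drives and roadblocks.** We call the first coordinate of a point its *position*, and the other $D=d-1$ coordinates its *height*. Fix a large even integer $v$. The *drive* with offset $o$ and heights $y_1,\dots,y_L$ is the sequence of samples
$$(v(o+j),\,y_j),\qquad j=1,\dots,L.$$
For $1<j<L$, the *roadblock* at $j$ is a pair of patterns of height zero:

- the *left half*, from position $v(o+\frac12)$ to $v(o+j-\frac12)$;
- the *right half*, from position $v(o+j+\frac12)$ to $v(o+L+\frac12)$.

Two trips along these halves match the positions of all samples except the $j$th, which we call the *gap sample*. It is at distance at least $v/2$ from both halves.

Offsets will be multiples of $100L$. *Padding stops* have height zero, and lie at successive multiples of $100Lv$ beyond all the drives.

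**Parameters.** In Sections 7.1–7.3, the prefix consists of drives and the suffix is given by Lemma 6.1. Each construction has an explicit solution whose cost $C\ge1$ depends only on $k,m,d,\varepsilon$. We take
$$H=\Big\lfloor\frac1{100\varepsilon}\Big\rfloor\ge100,\qquad v=200\lceil\sqrt{2C}\rceil,\qquad R=vL,\qquad \eta=\frac1{300Rn_0}.$$
A successful output costs at most $2C$, so it is within $v/200$ of every sample.

Suppose that exactly one of its patterns belongs to each prescribed pattern. We then *snap* these patterns to the prescribed ones. By Lemma 6.1(ii), each fitted value moves by at most $\eta$, so the cost on the prefix grows by at most $2R\eta\sqrt{n_0}+\eta^2n_0$. The snapped output is thus within $v/100$ of every sample, and
$$\text{its cost on the prefix is at most }(1+\varepsilon)C+1/100. \tag{2}$$

Multiplying the signal by $2T$ makes it integral. This factor, like $n$, does not depend on where the roadblocks are placed. Both $n$ and $\Delta$ are polynomial in $kd/\varepsilon$.

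## 7. ONE-PASS LOWER BOUNDS

Throughout this section, $d\ge2$, $m\ge4$, $k\ge2m$ and $\varepsilon\le10^{-4}$.

### 7.1 The Trajectory Table

A detour of height $H$ turns one bit of unit noise into a cost difference of $4H$. The detour itself costs only as much as $H^2$ samples of noise. So each drive can carry about $1/\varepsilon^2$ bits, any one of which may later matter.

THEOREM 7.1. *Every randomized one-pass $(1+\varepsilon)$-approximation uses $\Omega(k/\varepsilon^2)$ bits.*

PROOF. We use only one coordinate of the height. Let $K=\lfloor(k-m)/3\rfloor=\Omega(k)$, and let $X$ be uniform in $\{\pm1\}^{K\times H^2}$. The prefix consists of $K$ drives with offset $0$. Drive $i$ has heights
$$0,\ X_{i,1},\dots,X_{i,H^2},\ 0.$$
We show how to guess any column $g$ of $X$ from the memory state after the prefix.

Prescribe the roadblock at the sample that carries column $g$, two stops of heights $\pm H$ at the position of that sample, and $m-4$ padding stops. Continue the algorithm on the resulting suffix.

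One solution fits the suffix exactly, and fits drive $i$ by the left half, the stop of height $HX_{i,g}$, and the right half. It has $3K+m\le k$ trips and cost
$$C=K\big(H^2-1+(H-1)^2\big)\le2KH^2 .$$

There are $m$ prescribed patterns. By Lemma 6.1(i), exactly one pattern of a successful output belongs to each, so we can snap it. The snapped output is within $v/100$ of every sample. It must therefore fit every gap sample by one of the two stops, and every other sample of the prefix at height zero.

Guess $X_{i,g}$ to be the sign of the stop used in drive $i$. A wrong guess costs $(H+1)^2$ instead of $(H-1)^2$. If $w$ guesses are wrong, then (2) gives
$$4Hw\le2\varepsilon KH^2+1/100,$$
so $w\le K/15$. Including failures of the algorithm, the expected fraction of wrong guesses is at most $1/3+1/15=2/5$. This holds for every column. Lemma 5.4 gives $\Omega(KH^2)$ bits. □

### 7.2 The Pattern Table

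We now force the roadblocks but leave the detours free. The noise is arranged so that a free pattern gains much only by visiting the gap sample alone.

THEOREM 7.2. *Every randomized one-pass $(1+\varepsilon)$-approximation uses $\Omega(md/\varepsilon)$ bits.*

PROOF. Let $q=\lfloor(m-1)/3\rfloor$. For $i\in[q]$ and $g\in[H]$, choose $z_{i,g}\in\{\pm1\}^D$ uniformly and independently. Drive $i$ has length $L=5H$ and offset $100Li$. Its heights are $H$ zeros, then the triples
$$(-z_{i,g},\ 2z_{i,g},\ -z_{i,g}),\qquad g=1,\dots,H,$$
and then $H$ zeros. Each triple is orthogonal to every affine function of time.

To guess $z_{1,g},\dots,z_{q,g}$, prescribe in every drive the roadblock at the middle of triple $g$. Also prescribe $m-3q\ge1$ padding stops, and begin the suffix with one of them. This leaves $q$ patterns free. Using them as stops at the gap samples gives a solution with $m+2q\le k$ trips and cost $C=q(6H-4)D$.

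Consider a successful output.

*No pattern is used by two trips that meet the prefix.* Along the prefix and the first sample of the suffix, the position increases by at least $v$ per step. So the signal's average positions over two such trips differ by at least $v$. On the other hand, the average of the output over a trip is the midpoint of its pattern, and this is within $v/100$ of the signal's average.

*The output can be snapped.* Call the step that leaves a drive a *jump*. Three consecutive samples that include a jump have a second difference of at least $(99L-1)v$ in position, so they cannot lie in one trip. Hence a trip that meets the prefix either lies inside one drive or consists of the two samples of a jump.

In particular, the $q$ gap samples lie in distinct trips, which use $q$ distinct patterns. None of these belongs to a prescribed pattern, because the gap samples are at distance at least $v/2$ from all prescribed segments. By Lemma 6.1(i), exactly one pattern belongs to each of the $m-q$ prescribed patterns. We snap them.

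*The trip $I$ that contains a gap sample has one of four forms.* All trips that meet the prefix and contain no gap sample use prescribed patterns. These patterns are too short to span a jump. The samples of the drive before $I$, if there are any, can only use its left half, and so they form one trip. Comparing average positions shows that this trip ends immediately before the gap sample, since changing its length by one moves the average by $v/2$. The same holds on the right. Thus $I$ is the gap sample alone, the part of the drive up to it, the part from it on, or the whole drive.

The heights $y$ of a drive satisfy $\|y\|^2=6HD$, and the output has height zero outside $I$. Guess each coordinate of $z_{i,g}$ by the sign of the output's height at the gap sample.

If $I$ is a single sample, the drive costs at least $(6H-4)D$, plus $4$ for each wrong guess.

Otherwise $|I|\ge H$, and the drive costs at least $6HD-\|\Pi y\|^2$, where $\Pi$ is the orthogonal projection onto affine functions on $I$. Complete triples project to zero. What remains is at most two samples, of norms $\sqrt D$ and $2\sqrt D$. The diagonal entries of $\Pi$ are at most $4/|I|$, so
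$$\|\Pi y\|^2\le(3\sqrt D)^2\cdot4/H\le D.$$
The drive then costs at least $(6H-4)D+3D$, and it has at most $D$ wrong guesses.

In both cases each wrong guess adds at least $3$ to the cost. By (2), the number of wrong guesses is at most $(6\varepsilon qHD+1/100)/3\le qD/15$. As before, Lemma 5.4 gives $\Omega(qHD)=\Omega(md/\varepsilon)$ bits. □

### 7.3 Deterministic Algorithms

Against a deterministic algorithm, we may choose the detours after finding two prefixes that it confuses.

THEOREM 7.3. *Every deterministic one-pass $(1+\varepsilon)$-approximation uses $\Omega((k+md)/\varepsilon^2)$ bits.*

PROOF. By Theorem 7.1, it suffices to prove the bound $\Omega(md/\varepsilon^2)$. Let $q=\lfloor m/4\rfloor$, and take the vectors of Lemma 5.5 with $N=qH^2D$. Such a vector $z$ defines $q$ drives with distinct offsets. Drive $i$ has heights $0,z_{i,1},\dots,z_{i,H^2},0$, where $z_{i,g}\in\{\pm1\}^D$.

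Suppose that two vectors $z\ne z'$ lead to the same memory state. In drive $i$, choose $g_i$ to maximize the number $D_i$ of coordinates in which $z_{i,g_i}$ and $z'_{i,g_i}$ differ. Then $\sum_iD_i\ge qD/4$.

In each drive, prescribe the roadblock at the chosen sample, and two stops at its position with heights $Hz_{i,g_i}$ and $Hz'_{i,g_i}$. Keep only one stop if the two coincide. Add padding stops until there are $m$ prescribed patterns. With this suffix, each of the two signals has a solution with $3q+m\le k$ trips and cost
$$C=qD\big(H^2-1+(H-1)^2\big)\le2qDH^2.$$

The algorithm returns the same output for both signals. After snapping, it uses one of the stops at each gap sample, and has height zero elsewhere in the prefix. In drive $i$, the chosen stop costs $(H-1)^2D$ for one signal and $(H-1)^2D+4HD_i$ for the other. The two prefix costs therefore sum to at least $2C+HqD$.

By (2), $HqD\le4\varepsilon qDH^2+1/50$, which is false. So the algorithm has at least $e^{N/8}$ states. □

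### 7.4 Partial Trips

With partial trips, one pattern could replace both halves of a roadblock and close the gap. We use instead a Cantor-like set of sites. A logarithmic number of lines can pass close to all of these sites except a chosen one.

THEOREM 7.4. *Suppose also that $m\ge2\log_2(1/\varepsilon)$ and $k\ge2m+\varepsilon^{-2}$. Consider a one-pass algorithm that outputs a $k$-segment each of whose pieces lies on one of $m$ lines. Suppose that, with probability at least $2/3$, its cost is within a factor $1+\varepsilon$ of the best $k$-segment whose image is a union of $m$ segments. Then it uses $\Omega(k/\varepsilon^2)$ bits, on planar signals with $n=(k/\varepsilon)^{O(1)}$ and $\log\Delta=O(\log^2(k/\varepsilon))$.*

PROOF. Round $H$ down to a power of two. Let $b=2\log_2H\le m-2$ and $K=k-m-H^2\ge k/2$. Let the integers $M$ and $T$ be sufficiently large polynomials in $k/\varepsilon$.

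Each $u\in\{0,1\}^b$ defines a site $\xi_u=\sum_{l=1}^bu_lM^l$. For each $u$ in turn, the prefix contains $K$ samples $(\xi_u,X_{u,i})$, where the $X_{u,i}$ are independent random signs. We show how to guess the signs at any site $u^*$.

Put $u\ne u^*$ in class $l$ if $l$ is the highest digit in which it differs from $u^*$. Let $c_l$ be the smallest site in class $l$, and let $\lambda_l$ be the line
$$y=2H(x-c_l)/M^l.$$
A site of class $l$ is within $2M^{l-1}$ of $c_l$, so $\lambda_l$ has absolute height at most $4H/M$ there. Every other site, including $\xi_{u^*}$, is at least $M^l-2M^{l-1}$ from $c_l$, so there the absolute height is at least $3H/2$. The slope of $\lambda_l$ is at most $2H/M$.

Add the lines $y=\pm H$, and then $y=2H,3H,\dots$, until there are $m$ lines. The suffix traverses each of them over $0\le x\le M^{b+1}$ in time $T$. Multiplying by $2TM^b$ makes the signal integral.

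Let $C=K(H^2-1+(H-1)^2)$. One solution fits the suffix exactly, fits each site $u\ne u^*$ by one constant piece on the line of its class, and fits sample $i$ at $u^*$ by the point $(\xi_{u^*},HX_{u^*,i})$. It has at most $k$ pieces, and its image is the union of the $m$ segments of the suffix. For large $M$ it costs at most $C+1/100$.

A successful output thus costs at most $2C$. For each line of the suffix, some piece of the output overlaps its traversal in at least $T/k$ samples. By the calculation that gave (1), the line of this piece passes within $\delta=7\sqrt{2Ck/T}$ of two points of the suffix line that are at least $M^{b+1}/(2k)$ apart. By linear extrapolation, inside the ball of radius $3M^{b+1}$ about the origin, each of the two lines is within $O(k\delta)$ of the other. This ball contains all samples and all fitted values.

Of any two suffix lines, one has a point well inside the ball at distance at least $1$ from the other. This is clear for two horizontal lines, and for $\lambda_l$ we take the point $(c_l,0)$. So for large $T$, distinct suffix lines are matched to distinct lines of the output. This accounts for all $m$ of its lines. Hence every fitted value is within $O(k\delta)$ of a suffix line.

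A sample at $u\ne u^*$ is at distance at least $1-O(H/M)$ from every suffix line. A sample at $u^*$ is at distance $H-1$ from the line $y=HX_{u^*,i}$, and at least $H+1$ from the others. Guess $X_{u^*,i}$ by the sign of the fitted height. For large $M$ and $T$, an output with $w$ wrong guesses costs at least $C+4Hw-1/100$. Therefore $4Hw\le\varepsilon C+3/100$, so $w\le K/15$. Lemma 5.4 gives $\Omega(KH^2)$ bits. □

## 8. MATCHING ALGORITHMS

We return to complete trips, now with arbitrary $d\ge1$ and $m\le k\le n$. We assume $\varepsilon\le1/9$ and obtain $(1+O(\varepsilon))$-approximations. Rescaling $\varepsilon$ then gives the theorems.

Let $F$ be the finite set of $(k,m)$-segments whose pattern coordinates are fractions with $c_0\Lambda$-bit numerators and denominators, for a large constant $c_0$. A member of $F$ is described by $O((k+md)\Lambda)$ bits. Let $h_\sigma$ be the projection of $P$ on $V_\sigma$, and let $r_\sigma=P-h_\sigma$.

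LEMMA 8.1. *For every schedule $\sigma$, some $f\in F\cap V_\sigma$ satisfies $\|f-h_\sigma\|\le\varepsilon\|r_\sigma\|$.*

PROOF. The projection splits into one regression for each pattern and coordinate. Each fits a line $a+(b-a)x$ to points $(x_t,y_t)$, where $y_t$ is an integer and $x_t\in(0,1)$ has denominator at most $2n$. We treat these regressions separately.

If the fit is exact, take the line through two points with distinct $x_t$, or a horizontal line if there are no two such points. Its coefficients have $O(\Lambda)$ bits.

Otherwise there are two points with equal $x$ and different $y$, or three non-collinear points. In the latter case, the vector $(x_2-x_3,x_3-x_1,x_1-x_2)$ is orthogonal to affine functions and has norm below $2$. Its inner product with $(y_1,y_2,y_3)$ is at least $(2n)^{-3}$ in absolute value. In both cases the residual has norm at least $(2n)^{-3}/2$.

The fitted values are at most $\sqrt n\Delta$ in absolute value, and distinct $x_t$ differ by at least $(2n)^{-2}$. So some optimal $a,b$ are polynomially bounded. Rounding them to $O(\Lambda)$ bits moves the fit by at most $\varepsilon$ times the norm of the residual. □

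### 8.1 A Randomized Algorithm

We use the following form of the Johnson–Lindenstrauss lemma, from [2] and [10, Theorem 6]. Let $\gamma,\delta\in(0,1/2)$ and let $c_1$ be a sufficiently large constant. Let $S$ have $N\ge c_1\gamma^{-2}\log(1/\delta)$ rows, with uniform $\pm1/\sqrt N$ entries that are $\lceil c_1\log(1/\delta)\rceil$-wise independent. Then each fixed $x$ satisfies $\|Sx\|^2=(1\pm\gamma)\|x\|^2$ with probability at least $1-\delta$.

The two tables need different accuracies. Comparing schedules needs distortion $\varepsilon$, but only on one vector per schedule. Fitting the patterns involves a whole subspace, but needs only distortion $\sqrt\varepsilon$.

THEOREM 8.2. *There is a randomized one-pass $(1+\varepsilon)$-approximation that uses $O\big((k\log(2n)/\varepsilon^2+md/\varepsilon)\Lambda\big)$ bits.*

PROOF. The algorithm maintains $SP$, where $S$ has $nd$ columns and $N=O(k\log(2n)/\varepsilon^2+md/\varepsilon)$ rows. At the end it returns a function $\hat f\in F$ that minimizes $\|SP-Sf\|$.

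Correctness: With probability at least $2/3$, for every schedule $\sigma$,
$$\|Sr_\sigma\|^2=(1\pm\varepsilon)\|r_\sigma\|^2,\qquad \|Sx\|^2=(1\pm\sqrt\varepsilon)\|x\|^2\ \text{ for all }x\in\mathrm{span}(V_\sigma,P). \tag{3}$$
The first statement is a union bound over $(nm)^k$ vectors. For the second, take $\gamma=\sqrt\varepsilon/2$ and a $\frac14$-net, of size at most $9^{2md+1}$, in the unit sphere of each subspace.

Applying Lemma 8.1 to an optimal schedule gives
$$\|S(P-\hat f)\|^2\le(1+3\varepsilon)^2\,\mathrm{OPT}\le(1+7\varepsilon)\,\mathrm{OPT}.$$
Let $\hat f$ have schedule $\sigma$, and put $r=r_\sigma$ and $u=\hat f-h_\sigma$. Since $r\perp u$, polarization of (3) gives $|\langle Sr,Su\rangle|\le\sqrt\varepsilon\|r\|\|u\|$. Hence
$$\|S(r-u)\|^2\ge(1-\varepsilon)\|r\|^2-2\sqrt\varepsilon\|r\|\|u\|+\tfrac12\|u\|^2\ge(1-5\varepsilon)\|r\|^2+\tfrac14\|u\|^2.$$
Combining the two bounds,
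$$(1-5\varepsilon)(\|r\|^2-\mathrm{OPT})+\tfrac14\|u\|^2\le12\varepsilon\,\mathrm{OPT}.$$
Since $\|r\|^2\ge\mathrm{OPT}$, we obtain $\mathrm{cost}(P,\hat f)=\|r\|^2+\|u\|^2\le(1+48\varepsilon)\mathrm{OPT}$.

Space: The vector $\sqrt N\,SP$ consists of $N$ integers of $O(\Lambda)$ bits. The seed of $S$ has $O((md+k\log(2n))\Lambda)$ bits. We enumerate $F$ and evaluate the objective exactly, one row of $S$ at a time. The values of one $f\in F$ have a common denominator of $O((k+md)\Lambda)$ bits, so this fits in the same space. □

### 8.2 A Deterministic Algorithm

A *summary* of a time window $W$ is a pair $(x,c)$, where $x:W\to\mathbb{R}^d$ and $c\ge0$. It estimates the cost of $f\in F$ on $W$ by $E(f)=\|x-f\|^2+c$. In this subsection all functions are restricted to $W$. Algorithm 1 replaces $x$ by a short linear combination of members of $F$.

**Algorithm 1:** REDUCE$(x,c,\eta)$

**Input:** A summary $(x,c)$, and a power of two $\eta<1$.
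**Output:** A summary of the same window.

1. Find $g\in F$ that minimizes $E$, and set $\tau=\sqrt{E(g)}$. If $\tau=0$, return $(g,0)$.
2. Set $z\leftarrow0$. Below, $r$ always denotes $x-g-z$.
3. While one of the following steps applies, perform it.
   - (a) If $|\langle r,f-g\rangle|>\eta\tau\|f-g\|$ for some $f\in F$, set $z\leftarrow z+\alpha(f-g)$. Here $\alpha$ has the sign of the inner product, and $|\alpha|$ is the power of two with $\eta\tau/2<|\alpha|\,\|f-g\|\le\eta\tau$.
   - (b) If $|\langle r,z\rangle|>2\eta\tau^2$, set $z\leftarrow(1\pm\eta/2)z$, using the sign of the inner product.
4. Let $c'$ be $c+\|r\|^2$, rounded down to a multiple of the power of two in $(\eta\tau^2/2,\eta\tau^2]$. Return $(g+z,c')$.

LEMMA 8.3. *Algorithm 1 performs $O(\eta^{-2})$ steps. The estimate $E'$ of its output satisfies $|E'(f)-E(f)|\le9\eta E(f)$ for every $f\in F$.*

PROOF. The case $\tau=0$ is immediate. Otherwise, $\|r\|\le\tau$ at the start. Step (a) decreases $\|r\|^2$ by at least $\frac34\eta^2\tau^2$. While $\|r\|\le\tau$ we have $\|z\|\le2\tau$, so step (b) decreases $\|r\|^2$ by
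$$\eta|\langle r,z\rangle|-\eta^2\|z\|^2/4\ge\eta^2\tau^2.$$
This bounds the number of steps. At termination we use the identity
$$\|x-f\|^2=\|g+z-f\|^2+\|r\|^2+2\langle r,z\rangle-2\langle r,f-g\rangle.$$
Including the rounding, the error is at most $5\eta\tau^2+2\eta\tau\|f-g\|$. The choice of $g$ gives $\tau^2\le E(f)$ and $\|f-g\|\le2\sqrt{E(f)}$. □

THEOREM 8.4. *There is a deterministic one-pass $(1+\varepsilon)$-approximation that uses $O((k+md)\Lambda^4/\varepsilon^2)$ bits.*

PROOF. We apply merge-and-reduce on a balanced binary tree over $[n]$. A leaf holds $(p_t,0)$. To merge two adjacent summaries, concatenate their functions, add their constants, and call Algorithm 1. We take for $\eta$ the largest power of two below $\varepsilon/(20\log_2(2n))$.

Correctness: By Lemma 8.3, every summary estimates the cost on its window within a factor $1\pm\varepsilon$ for all $f\in F$. By Lemma 8.1, minimizing the estimate at the root over $F$ gives a $(1+O(\varepsilon))$-approximation.

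Space: We store a summary as $g$, the list of steps, and $c'$. For $f,g\in F$, every nonzero entry of $P-g$ or $f-g$ has magnitude between $2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$. The same holds for a nonzero $\tau$, since $\tau^2$ approximates $\|P-g\|^2$. So $c'$ and every $\alpha$ have $O(\Lambda)$ bits, and a summary has $O(\eta^{-2}(k+md)\Lambda)$ bits.

All tests can be made exactly by recomputing the vectors one entry at a time, since their entries have a common denominator of that length. Only $O(\log(2n))$ summaries are stored at once. □

## 9. CORESETS

### 9.1 Arbitrary Representations

THEOREM 9.1. *Let $k\ge m\ge3$, $d\ge1$ and $\varepsilon\le1/9$. Every signal has a $(k,m,\varepsilon)$-coreset of $\tilde O((k+md)/\varepsilon^2)$ bits, and $\Omega((k+md)/\varepsilon^2)$ bits are necessary in the worst case.*

PROOF. For the upper bound, take $S$ with $O((md+k\log(2n))/\varepsilon^2)$ rows. For some seed, the second statement of (3) holds with $\varepsilon$ in place of $\sqrt\varepsilon$. Store this seed and $SP$, and answer a query $f$ by $\|SP-Sf\|^2$.

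For the lower bound, let $K=\lfloor(k-1)/2\rfloor$ and $H=\lfloor1/(3\varepsilon)\rfloor$. Let $(q,D)$ be either $(K,1)$ or $(\min\{K,m-1\},d)$. Regard the vectors of Lemma 5.5 with $N=qH^2D$ as signals of $qH^2$ points in $\{\pm1\}^D$.

Given two such signals $P$ and $P'$, select the $q$ times at which they differ most. These times contain $J\ge qD/4$ differing coordinates. Let $f(t)=H(p_t-p'_t)/2$ at these times, and $f(t)=0$ elsewhere. For both choices of $(q,D)$, this is a $(k,m)$-segment.

Its two costs are $A\mp2HJ$, where $A=N+H^2J\le5H^2J$. Since $2HJ>\varepsilon A$, no number approximates both within a factor $1\pm\varepsilon$. So all of these signals have distinct coresets, which requires $\Omega(N)$ bits. □

### 9.2 Segments and Signed Points

A *signed coreset* with $B$ segments and $s$ points estimates the cost of $f$ by
$$\sum_{j=1}^Bw_j\sum_{t\in I_j}\|f(t)-\ell_j(t)\|^2+\sum_{i=1}^sw'_i\|f(t_i)-x_i\|^2+c_0.$$
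Here the $I_j$ are intervals, the $\ell_j$ are affine, and $t_i\in[n]$. The points $x_i$, the weights and the constant $c_0$ are arbitrary reals or real vectors. The coresets of [4] have this form, with $B=O(k\log n)$ in their Theorem 8.1 and $B=O(k)$ in their Corollary 8.2.

For a signal and queries supported on one coordinate, the estimate is $\sum_tW_tf(t)^2-2\langle y,f\rangle+\text{const}$ for some vectors $W$ and $y$. Subtracting the coreset guarantees for $f$ and $-f$ gives
$$|\langle y-P,f\rangle|\le\tfrac\varepsilon2\big(\|P\|^2+\|f\|^2\big). \tag{4}$$

THEOREM 9.2. *There is a constant $c>0$ such that the following holds for $d\ge1$, $k\ge3$, $\varepsilon\le1/32$ and $n\ge k/\varepsilon^2$.*

*(i) For some signal of length $n$, every signed $(k,2,\varepsilon)$-coreset with at most $ck/\varepsilon^2$ segments has $\Omega(\sqrt{kn}/\varepsilon)$ points.*

*(ii) Every signal of length $n$ has a signed coreset with at most $k$ segments and $O(\sqrt{kn}/\varepsilon)$ points that approximates the cost of every $k$-segment within a factor $1\pm\varepsilon$.*

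PROOF. (i) Let $K=\lfloor(k-1)/2\rfloor$, $H=\lfloor1/(8\varepsilon)\rfloor\ge4$, $N=KH^2$ and $L=\lfloor n/(4N)\rfloor$. Choose $c$ so that $B\le N/8$. The signal has $N$ groups, followed by zeros. Each group has four blocks of $L$ samples, with values $+1,-1,-1,+1$. On each group, $P$ is orthogonal to affine functions. Put
$$n'=\|P\|^2=4NL\ge n/2,\qquad\theta=\varepsilon\sqrt{n'/K}\le\sqrt L/4.$$

Call an interval of length $\lambda$ *bad* if the sum of $y-P$ over it exceeds $\theta\sqrt\lambda$ in absolute value. There are fewer than $2K$ disjoint bad intervals of any one length. Otherwise $K$ of them would have sums of the same sign. The function equal to $\sqrt{n'/(K\lambda)}$ on these and zero elsewhere would be a $(k,2)$-segment that violates (4).

Discard every group that contains a bad single time, a bad block, or an endpoint of some $I_j$. At least $N-4K-2B\ge N/2$ groups remain. On a remaining group, $|y_t|\le\theta+1$ at all times, and $\langle y,P\rangle\ge3L$. Moreover, $y$ equals an affine function $\ell$ at all times that carry no coreset point.

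Suppose that such a group has $s'<L$ points. Then $|\ell|\le\theta+1$ at some time in its first block and at some time in its last block. Hence $|\ell|\le2(\theta+1)$ on the whole group, and
$$3L\le\langle y,P\rangle=\langle y-\ell,P\rangle\le3(\theta+1)s'.$$
So every remaining group has at least $L/(\theta+1)\ge\sqrt L/2$ points. In total, $s\ge N\sqrt L/4=H\sqrt{Kn'}/8$.

(ii) Let $g$ be an optimal $k$-segment, and put $r=P-g$. If $r=0$, no points are needed. Otherwise let $\theta=\varepsilon\|r\|/(23\sqrt k)$.

Scan the signal. Whenever the sum of the norms $\|r_t\|$ since the last reset exceeds $\theta$, let $z_t$ at the current time be the sum of those vectors $r_t$, and reset. Let $z_t=0$ at all other times. Then $z$ has at most $\sqrt n\|r\|/\theta=23\sqrt{kn}/\varepsilon$ nonzero entries, and every prefix sum of $r-z$ has norm at most $\theta$.

We use the estimate $\|f-g\|^2-2\langle z,f-g\rangle+\|r\|^2$. It has the required form: take the segments of $g$, and for each nonzero $z_t$ take the point $g(t)+z_t$ with weight $1$ and the point $g(t)$ with weight $-1$.

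Its error is $2|\langle r-z,u\rangle|$, where $u=f-g$ is affine on each of at most $2k$ intervals. On such an interval $[a,b]$, summation by parts bounds the inner product by
$$\theta\big(\|u_a\|+\|u_b\|+\|u_b-u_a\|\big)\le4\theta\Big(\sum_{t=a}^b\|u_t\|^2\Big)^{1/2}.$$
By Cauchy–Schwarz, the error is at most $8\theta\sqrt{2k}\,\|u\|$. Since $\|r\|\le\|P-f\|$ and $\|u\|\le2\|P-f\|$, this is at most $\varepsilon\|P-f\|^2$. □

For small fixed $\varepsilon$, part (i) rules out the coreset of size $O(k)$ in Corollary 8.2 of [4]. Their sampling algorithm also fails with $O(k\log n)$ segments, as we now show.

That algorithm starts from an $O(k\log n)$-segment $g$ whose cost is at most $\alpha=\Theta(\log n)$ times that of the best $k$-segment. Put $r=P-g$. For fixed parameters, it draws $s=\Theta(\alpha^2)$ times, with probabilities $\pi_t=r_t^2/\|r\|^2$. For each drawn time it adds $p_t$ with weight $1/(s\pi_t)$, and $g(t)$ with the opposite weight.

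THEOREM 9.3. *Fix $k\ge3$ and $\varepsilon,\delta\in(0,1)$, and let $p_t=(-1)^t$. The probability that Algorithm 2 of [4] returns a $(k,2,\varepsilon)$-coreset tends to $0$ as $n\to\infty$.*

PROOF. We have $\|r\|^2\le\alpha n$. Among any three consecutive times in one piece of $g$, some time has $|r_t|\ge1$, because the second difference of $P$ is $\pm4$. So for large $n$, at least $n/4$ times have $r_t^2\ge1$. At most $n/8$ times have $r_t^2>8\alpha$.

The times with $1\le r_t^2\le8\alpha$ therefore have total probability at least $1/(8\alpha)$. One of them is drawn with probability at least $1-e^{-s/(8\alpha)}\to1$. If its total weight is $w$, then $y_t=g(t)+wr_t$, and
$$|y_t-p_t|\ge\frac{\|r\|^2}{s|r_t|}-|r_t|\ge\frac{n}{4s\sqrt{8\alpha}}-\sqrt{8\alpha}=\frac n{\log^{O(1)}n}.$$
Now apply (4) to the function that equals $\sqrt n$ at time $t$ and zero elsewhere. It requires $|y_t-p_t|\le\varepsilon\sqrt n$, which fails for large $n$. □

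The proof in [4] asserts that, with probability at least $1-\delta$, every drawn time has $\pi_t\ge\delta/(10s)$. In this example the drawn time has $\pi_t=O(\alpha/n)$.

## 10. CONCLUSION

The two tables of a $(k,m)$-segment mean have different memory costs in a stream. Up to logarithmic factors, a row of the trajectory table costs $1/\varepsilon^2$ bits, whatever the dimension. A coordinate of the pattern table costs $1/\varepsilon$ bits with randomization and $1/\varepsilon^2$ bits without it. Signed points cannot replace the $k/\varepsilon^2$ segments of a coreset unless their number grows like $\sqrt n$.

Our one-pass lower bounds do not cover $d=1$, $m\le3$ or $k<2m$. For partial trips, we have not determined the dependence on $d$ or the complexity for constant $m$. The term $k/\varepsilon^2$ is proved for algorithms that output both tables, and we make no such claim when only the pattern table is wanted.
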